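\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\wt}{\widetilde}
\newcommand{\fin}{\hfill$\Box$\vspace{3mm}}
\newcommand{\head}[2]{\vspace{6mm}\setcounter{section}{#1}\setcounter{subsection}{0}%
\centerline{\large #1. #2}\vspace{2mm}}

\title{\bf A Cram\'er--Wold theorem for modes of functional data.
Application to mode regression with a functional response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract} - Mode regression can be extended to a random curve $Z$ by
computing the mode of $\varphi(Z)$ for every $\varphi$ in a class of functionals. We study
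what these modes say about $Z$ when the functionals are linear. Within a family of laws
that contains all log-concave ones, the modes alone determine the law of $Z$, unless $Z$
is symmetric or its high-frequency components are asymptotically Gaussian. Neither
exception can be removed. Among log-concave laws, every infinite-dimensional one is
determined by the modes together with the heights of the densities at the modes. On the
other hand, in infinite dimension the modes are the values of the functionals at a single
``modal curve'' only if $Z$ is symmetric, and that curve is then the mean. In finite
dimension $d$, distinct asymmetric log-concave laws can share all modes and heights, and
the largest gap between a modal curve and the mean is of exact order $d^{-1/2}$. As an
application, mode forecasts can be turned into a consistent estimate of the whole
predictive distribution.
\end{quote}

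\head{1}{INTRODUCTION}

\noindent Let $X$ be a covariate in a semi-metric space, and let $Z$ be a response curve in
a separable Hilbert space $F$, such as $L^2[0,1]$. For a real functional $\varphi$ on $F$,
write $\Theta_\varphi(x)$ for the mode of $\varphi(Z)$ given $X=x$. Chaouch, La\"ib and
Louani (2014) estimated $\Theta_\varphi(x)$ from stationary ergodic data, uniformly over a
class $\C$ of functionals, and proposed such indexing as a route to a model for the
response curve itself. The basic class is that of the linear functionals
$$\varphi(Z)=\int_0^1W(t)Z(t)\,dt .$$
When $Z$ is a daily load curve, it contains the energy consumed over any period.

The proposal raises two questions, which come before any question of estimation. How much
of the conditional law of $Z$ is retained by the family
$\{\Theta_\varphi(x):\varphi\in\C\}$? And does this family define a \emph{modal curve},
that is, an element $z_0\in F$ with $\Theta_\varphi(x)=\varphi(z_0)$ for all $\varphi$?

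This paper addresses both. One might expect the modes to retain little. In $\R^d$ they form
a function on the sphere, hence of $d-1$ variables, while a density is a function of $d$
variables. In infinite dimension this count is misleading. Our main result, in its
log-concave case, reads as follows.
\begin{quote}
\emph{If a log-concave random curve is neither symmetric nor asymptotically Gaussian, then
no other log-concave law has the same modes of linear functionals.}
\end{quote}
Thus one number per projection replaces the full distribution required by the theorem of
Cram\'er and Wold (1936). If the height of the density at the mode is also recorded, there
are no infinite-dimensional exceptions at all. The second question has a negative answer:
a modal curve exists only for symmetric laws, and then it is the mean curve.

The mechanism is that a high-frequency functional of $Z$ behaves like noise independent of
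$Z$. The modes of the functionals therefore determine the mode of $\varphi(Z)+N$ for a
whole convolution semigroup of noises $N$. If this semigroup is not Gaussian, the
derivatives of the noise densities at the origin satisfy no algebraic relation, and the
moments of an asymmetric $\varphi(Z)$ can be extracted. The noise is itself unknown, and
its shape and scale must also be recovered from the modes.
\vspace{3mm}

Conditional modes of a scalar response given a functional covariate are treated by Ferraty
and Vieu (2006), and the ergodic framework by La\"ib and Louani (2010). Modes of the curve
itself have mainly been defined through small ball probabilities or principal component
scores; see Gasser, Hall and Presnell (1998), Delaigle and Hall (2010) and Lie and Sullivan
(2018). In $\R^d$, the existence of a modal curve in our sense is known as linear
unimodality about a point; see Dharmadhikari and Joag-Dev (1988).

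Refinements of the Cram\'er--Wold theorem, such as that of Cuesta-Albertos, Fraiman and
Ransford (2007), use fewer directions but the entire law in each direction. We know of no
earlier identification theorem based on the modes of projections. The closest results are
in convex geometry. Makai, Martini and \'Odor (2000) proved that a convex body is symmetric
if, in every direction, a maximal hyperplane section passes through one fixed point.
Theorem 2 below is an analogue for probability laws, which holds only in infinite
dimension. Gardner {\it et al.}\ (2012) showed that the volumes of the maximal sections do
not determine a convex body.

Several ideas in the proofs have earlier sources. Extracting almost independent
subsequences is in the spirit of Aldous (1977). Expansions of the mode of a nearly normal
law go back to Haldane (1942). Yuille and Poggio (1985) and Allen and Kon (2018) recover a
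signal from the zero curves of its smoothed second derivative, the latter through moment
expansions at large scales. Here there is only one zero curve, and Proposition 2 shows that
under Gaussian smoothing it is not enough. Non-Gaussianity as a source of identifiability
is familiar from the theory of linear forms in Kagan, Linnik and Rao (1973).

\head{2}{RESULTS}

\noindent The covariate value $x$ is fixed, so we drop it and let $Z$ have the conditional
law. Let $\C$ be a dense linear space of continuous linear functionals on $F$, for instance
those given by step functions $W$.

A real random variable is \emph{unimodal with mode $m$} if its distribution function is
convex on $(-\infty,m)$ and concave on $(m,\infty)$. Constants are unimodal. We write
$\Theta_\varphi(Z)$ for the set of modes of $\varphi(Z)$. It is a compact interval, usually
a single point. We write $M_\varphi(Z)$ for the supremum of the density of $\varphi(Z)$,
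with $M_\varphi(Z)=\infty$ if $\varphi(Z)$ is constant. Put
$$\varphi^\circ(Z)=\varphi(Z)-\E\varphi(Z),\qquad \sigma(\varphi)=\|\varphi^\circ(Z)\|_2,$$
and let $L(Z)$ be the closure of $\{\varphi^\circ(Z):\varphi\in\C\}$ in $L^2$. We call $Z$
\emph{infinite-dimensional} if $L(Z)$ is, and \emph{symmetric} if $Z-\E Z$ and $\E Z-Z$
have the same law. A sequence is \emph{weakly null} if it tends weakly to $0$ in $L^2$; any
orthonormal sequence is an example. We use the following assumptions.

\begin{enumerate}
\item[\bf A1] For every $\varphi\in\C$, the variable $\varphi(Z)$ is unimodal.
\item[\bf A2] $\E\|Z\|^2<\infty$, and there is $K$ such that
$\|\xi\|_p\le Kp\,\|\xi\|_2$ for all $\xi\in L(Z)$ and $p\ge2$.
\item[\bf A3] If $(\xi_n)$ is weakly null in $L(Z)$, then
$\mathrm{Cov}(g(\xi_n),\mathbf 1_A)\to0$ for every bounded Lipschitz function $g$ and every
event $A$ determined by $Z$.
\end{enumerate}

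\noindent{\bf Comments on the hypotheses.} Unimodality is the usual premise of mode
regression. Condition {\bf A2} ensures that moments determine laws. Weakly null sequences
play the role of high-frequency components, and {\bf A3} says that they become independent
of the curve. It excludes, for example, a random amplitude common to all frequencies. No
smoothness of densities is assumed.
\vspace{2mm}

Recall that $Z$ is \emph{log-concave} if all its finite-dimensional linear images are. This
class contains the Gaussian laws, and it is stable under conditioning on convex sets and
under reweighting by log-concave functions. Other examples are given in Section 3.1.

\begin{proposition}
Every log-concave $Z$ satisfies {\bf A1}--{\bf A3}.
\end{proposition}

We call $Z$ \emph{asymptotically Gaussian} if every weakly null sequence of unit vectors of
$L(Z)$ converges in law to $\mathcal N(0,1)$. A finite-dimensional $Z$ has this property
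vacuously. Our main result is the following.

\begin{theorem}
Let $Z$ and $\wt Z$ satisfy {\bf A1}--{\bf A3}, and suppose that $Z$ is neither symmetric
nor asymptotically Gaussian. If
$$\Theta_\varphi(Z)=\Theta_\varphi(\wt Z)\quad\mbox{for all }\varphi\in\C,$$
then $Z$ and $\wt Z$ have the same law.
\end{theorem}

The next theorem settles the existence of a modal curve.

\begin{theorem}
Let $Z$ be infinite-dimensional and satisfy {\bf A1}--{\bf A3}. There is a linear map
$\theta:\C\to\R$ with $\theta(\varphi)\in\Theta_\varphi(Z)$ for all $\varphi$ if and only
if $Z$ is symmetric. In that case $\theta(\varphi)=\varphi(\E Z)$.
\end{theorem}

For log-concave laws, one more number per functional removes both exceptions in Theorem 1.

\begin{theorem}
Let $Z$ and $\wt Z$ be log-concave, with $Z$ infinite-dimensional. If
$\Theta_\varphi(Z)=\Theta_\varphi(\wt Z)$ and $M_\varphi(Z)=M_\varphi(\wt Z)$ for all
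$\varphi\in\C$, then $Z$ and $\wt Z$ have the same law.
\end{theorem}

\begin{rem}\rm
Neither exception in Theorem 1 can be dropped. A symmetric $Z$ has the same modes as
$2Z-\E Z$. Proposition 2 gives a continuum of asymmetric, infinite-dimensional log-concave
laws with the same modes. We do not decide which individual asymptotically Gaussian laws
are determined by their modes.
\end{rem}

\begin{rem}\rm
Theorem 3 does not extend to all laws satisfying {\bf A1} and {\bf A2}. Let $Z$ be centred
Gaussian, and let $R>0$ be an independent two-valued variable with $\E R^{-1}=1$. Then $Z$
and $RZ$ have the same modes and heights.
\end{rem}

\subsection{Application to time series forecasting}

Let $Q_x$ be the law of the next curve given $X=x$. Suppose that $Q_x$ belongs to a weakly
compact family $\mathcal P$ of log-concave laws $Q$, under each of which every
$\varphi\in\C$ has a unique mode $\Theta_\varphi(Q)$. Let $(\varphi_j)$ be a dense sequence
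in $\C$. Given mode forecasts $\widehat\Theta_{\varphi_j,n}(x)$, for instance the kernel
forecasts of Chaouch, La\"ib and Louani (2014), let $\widehat Q_n$ minimize over
$\mathcal P$ the criterion
$$D_n(Q)=\sum_{j\ge1}2^{-j}\min\big(1,\,|\widehat\Theta_{\varphi_j,n}(x)-\Theta_{\varphi_j}(Q)|\big).$$

\begin{corollary}
Suppose that $Q_x$ is neither symmetric nor asymptotically Gaussian, and that
$\widehat\Theta_{\varphi_j,n}(x)\to\Theta_{\varphi_j}(Q_x)$ almost surely for each $j$.
Then $\widehat Q_n\to Q_x$ weakly, almost surely.
\end{corollary}

Mode forecasts of linear functionals thus yield the predictive law of every continuous
functional. If $F$ is the Sobolev space $H^1[0,1]$, this includes the daily peak
$\sup_tZ(t)$. No rate of convergence is claimed.

\head{3}{APPLICATIONS TO MODELS OF CURVES}

\subsection{Curves with independent scores}

Consider
\begin{equation}\label{scores}
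Z=z_0+\sum_{j\ge0}c_j\zeta_je_j,
\end{equation}
where $(e_j)$ is orthonormal in $F$, $c_j>0$ and $\sum c_j^2<\infty$. Assume that the
scores $\zeta_j$ are independent and standardized, that
$\sup_j\sup_{p\ge2}\|\zeta_j\|_p/p<\infty$, and that each score is log-concave or
self-decomposable.

Then {\bf A1}--{\bf A3} hold. Linear combinations of independent self-decomposable
variables are self-decomposable, hence unimodal by Yamazato (1978). Unimodality is
preserved by convolution with a log-concave law (Ibragimov's theorem) and by weak limits,
which gives {\bf A1}. Bernstein's inequality gives {\bf A2}. Finally, $L(Z)$ is the closed
span of the scores, and the coefficients of a weakly null sequence on
$\zeta_0,\dots,\zeta_l$ tend to zero. This gives {\bf A3} for events determined by finitely
many scores, and then for all events by approximation.

So Theorem 1 applies whenever one score is asymmetric and $\zeta_j$ does not converge in
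law to $\mathcal N(0,1)$. Identically distributed gamma scores are an example. The
competitor $\wt Z$ need not have independent scores. The situation is different when all
scores but one are Gaussian.

\begin{proposition}
For $p>0$, let $v_p(y)=A_py^p$ for $y\ge0$ and $v_p(y)=-|y|^p$ for $y<0$, where $A_p>0$ is
chosen so that $\int v_p(y)e^{y-y^2/2}dy=0$. Let $U_p$ have density proportional to
$y\mapsto\int_y^\infty v_p(s)e^{s-s^2/2}ds$, and put
$$Z_p=U_pe_0+\sum_{j\ge1}2^{-j}G_je_j,$$
where the $G_j$ are standard normal and all variables are independent. The laws of the
$Z_p$ are distinct, log-concave and asymmetric, and $\Theta_\varphi(Z_p)$ does not depend
on $p$.
\end{proposition}

\subsection{Curves observed on a grid}

A curve recorded at $d$ time points is a vector in $\R^d$. The next result shows that
Theorems 2 and 3 fail on every such grid, and gives the exact speed at which a modal curve
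is forced onto the mean as the grid is refined.

\begin{theorem}
There are absolute constants $c,C>0$ with the following properties.

\noindent{\rm(i)} Let $Z$ be log-concave in $\R^d$ with nonsingular covariance. If
$\varphi(z_0)\in\Theta_\varphi(Z)$ for all linear $\varphi$, then
$$|\varphi(z_0)-\E\varphi(Z)|\le C\,\sigma(\varphi)/\sqrt d\quad\mbox{for all linear }\varphi .$$

\noindent{\rm(ii)} For every $d\ge2$ there is a continuum of asymmetric log-concave laws on
$\R^d$ with the same modes and heights as $\mathcal N(0,I_d)$, and hence with modal curve
$0$. For all large $d$, one of them satisfies
$|\E\varphi(Z)|\ge c\,\sigma(\varphi)/\sqrt d$ for some $\varphi\ne0$.
\end{theorem}

\head{4}{PROOFS}

\noindent Throughout, $G$ is a standard normal variable and $\gamma$ is its density. A
noise added to a variable is always independent of it. Indexed letters $S_i$, $T_i$ denote
independent copies of $S$, $T$. For even integers $r\ge0$ and $j\ge2$ we have
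\begin{equation}\label{gauss}
\gamma^{(r+j)}(0)=(-1)^{j/2}(r+1)(r+3)\cdots(r+j-1)\,\gamma^{(r)}(0)\ne0 .
\end{equation}
The first lemma collects the known results that we use.

\begin{lemma}
{\rm(i)} If unimodal laws with modes $m_n$ converge weakly, then $(m_n)$ is bounded, the
limit law is unimodal, and every limit point of $(m_n)$ is a mode of it {\rm(Dharmadhikari
and Joag-Dev, 1988, Chapter 1)}. A mode lies within $\sqrt3$ standard deviations of the
mean {\rm(Johnson and Rogers, 1951)}.

\noindent{\rm(ii)} A log-concave density on $\R$ with supremum $M$ and variance $\sigma^2$
satisfies $1/\sqrt{12}\le M\sigma\le1$ {\rm(Fradelizi, 1999)}. If laws with log-concave
densities converge weakly to a law with a continuous density, then the densities converge
uniformly {\rm(Cule and Samworth, 2010, Proposition 2)}.

\noindent{\rm(iii)} Let $Y$ be log-concave in $\R^d$, $d\ge2$, with covariance $\Sigma$.
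For every $1$-Lipschitz $g$, $\mathrm{Var}\,g(Y)\le C\|\Sigma\|_{\rm op}\log d$
{\rm(Klartag, 2023)}. If $\E Y=0$ and $\Sigma=I_d$, then the density of $Y$ is at most
$C^d$, and $\E(|Y|-\sqrt d)^2\le C$ {\rm(Klartag and Lehec, 2025a, 2025b)}. Here $C$ is
absolute.

\noindent{\rm(iv)} If a sum of two independent variables is Gaussian, so is each of them
{\rm(Cram\'er)}. A law with an exponential moment and finitely many nonzero cumulants is
Gaussian {\rm(Marcinkiewicz)}. See {\rm Kagan, Linnik and Rao (1973)}.
\end{lemma}

The two results of Klartag and Lehec are used only for Theorem 4(i).
\vspace{3mm}

\noindent{\bf Proof of Proposition 1.} Log-concave laws on $\R$ are unimodal, and {\bf A2}
follows from Borell's lemma (Borell, 1974). Finite families in $L(Z)$ are jointly
log-concave, since log-concavity is preserved by weak limits.

Suppose that {\bf A3} fails for a weakly null sequence $(\xi_n)$ and a bounded
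$1$-Lipschitz $g$. Along a subsequence, $g(\xi_n)-\E g(\xi_n)$ converges weakly in $L^2$ to
some $\eta\ne0$. Along a further subsequence, $|\E\xi_i\xi_j|\le2^{-i-j}$ for $i\ne j$, so
the covariance matrices of $(\xi_1,\dots,\xi_d)$ have bounded operator norms. The map
$y\mapsto d^{-1}\sum_{i\le d}g(y_i)$ is $d^{-1/2}$-Lipschitz. By Lemma 1(iii),
$$\mathrm{Var}\Big(\frac1d\sum_{i\le d}g(\xi_i)\Big)=O\Big(\frac{\log d}{d}\Big)\longrightarrow0 .$$
But these averages, once centred, converge weakly to $\eta$. This is a contradiction.\fin

We now extract noise from the high frequencies. Let $Z$ and $\wt Z$ satisfy
{\bf A1}--{\bf A3}, and assume only that
\begin{equation}\label{common}
\Theta_\varphi(Z)\cap\Theta_\varphi(\wt Z)\ne\emptyset\quad\mbox{for all }\varphi\in\C .
\end{equation}
Write $\wt\sigma(\varphi)=\|\varphi^\circ(\wt Z)\|_2$. Let $\K$ be the weak closure of the
set of pairs of laws
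\begin{equation}\label{gen}
\big(\varphi(Z)-a,\ \varphi(\wt Z)-a\big),\qquad\varphi\in\C,\ a\in\R .
\end{equation}
By Lemma 1(i), \emph{the two laws of any pair in $\K$ are unimodal and have a common mode}.
Call a pair of noises $(N,\wt N)$ \emph{admissible} if
$$\big(\varphi(Z)+N,\ \varphi(\wt Z)+\wt N\big)\in\K\quad\mbox{for all }\varphi\in\C .$$

\begin{lemma}
{\rm(i)} The set of admissible pairs is stable under weak limits, multiplication by a
common real number, and independent sums.

\noindent{\rm(ii)} Let $\varphi_n\in\C$, with $\sigma(\varphi_n)$ and
$\wt\sigma(\varphi_n)$ bounded. Along a subsequence, $\varphi_n^\circ(Z)$ and
$\varphi_n^\circ(\wt Z)$ have weak limits $\eta$ and $\wt\eta$ in $L^2$, and
$$\xi_n=\varphi_n^\circ(Z)-\eta,\qquad \wt\xi_n=\varphi_n^\circ(\wt Z)-\wt\eta$$
converge in law and in all moments to centred variables $T$ and $\wt T$ with exponential
moments. If $\tau$ and $\wt\tau$ are their standard deviations, then the pairs
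$$(T_1-T_2,\ \wt T_1-\wt T_2)\qquad\mbox{and}\qquad(\tau G,\ \wt\tau G)$$
are admissible.
\end{lemma}

\noindent{\it Proof of Lemma 2.} (i) The set $\K$ is closed, and it is stable under common
translations and dilations. This gives the first two claims. Adding an admissible pair is a
weakly continuous operation that sends the pairs (\ref{gen}) into $\K$. It therefore sends
$\K$ into $\K$, which gives the third.

(ii) The subsequence exists by weak compactness, tightness and {\bf A2}. By (\ref{common})
and Lemma 1(i), the numbers $\delta_n=\E\varphi_n(\wt Z)-\E\varphi_n(Z)$ are bounded, so we
may assume that they converge. Use (\ref{gen}) with the functional
$\varphi+\varphi_n-\varphi_l$ and $a=\E(\varphi_n-\varphi_l)(Z)$. The weak limits cancel,
and we get
$$\big(\varphi(Z)+\xi_n-\xi_l,\ \ \varphi(\wt Z)+\wt\xi_n-\wt\xi_l+\delta_n-\delta_l\big)\in\K .$$
The sequence $(\xi_n)$ is weakly null in $L(Z)$. By {\bf A3}, for every random vector $Y$
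determined by $Z$, the pair $(Y,\xi_n)$ converges in law to $(Y,T)$ with $T$ independent of
$Y$. The same holds for $\wt Z$. Letting $n\to\infty$ and then $l\to\infty$ shows that the
first pair is admissible. The second is admissible by (i) and the central limit
theorem.\fin

Call $N$ a \emph{regular noise} if $N=G+N_0$, where $N_0$ has a nonnegative characteristic
function. Its density $w$ is even, tends to $0$ at infinity, and has bounded derivatives of
all orders. By Fourier inversion, $w''(0)<0$ and $0$ is the only maximizer of $w$.

Let $U$ have all moments, and let $\psi$ be an odd formal power series with
$\psi'(0)\ne0$. The equation $\E\psi(m-\varepsilon U)=0$ can be written
\begin{equation}\label{formal}
m=\varepsilon\,\E U-\sum_{r=3,5,\dots}\frac{\psi^{(r)}(0)}{r!\,\psi'(0)}\,\E(m-\varepsilon U)^r .
\end{equation}
By recursion, it has a unique solution $m_U(\varepsilon;\psi)$ among formal power series in
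$\varepsilon$ without constant term. For fixed $U$, each coefficient is a polynomial in
finitely many ratios $\psi^{(r)}(0)/\psi'(0)$. Moreover
$m_U=\varepsilon\,\E U+m_{U-\E U}$.

\begin{lemma}
{\rm(i)} If all odd central moments of $U$ vanish, then $m_U=\varepsilon\,\E U$. Otherwise,
if the first nonzero one is $\mu_k$, then
\begin{equation}\label{lead}
m_U(\varepsilon;\psi)=\varepsilon\,\E U+\frac{\mu_k}{k!}\,\frac{\psi^{(k)}(0)}{\psi'(0)}\,
\varepsilon^k+O(\varepsilon^{k+1}).
\end{equation}
{\rm(ii)} Let $N$ be a regular noise with density $w$. For small $|\varepsilon|$, the
density of $\varepsilon U+N$ has a unique maximizer. It is a smooth function of
$\varepsilon$, with Taylor series $m_U(\varepsilon;w')$.
\end{lemma}

\noindent{\it Proof of Lemma 3.} (i) Take $U$ centred. At $m=0$, the right side of
(\ref{formal}) is $0$ in the first case. In the second case it is the term of order $k$ in
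(\ref{lead}), plus $O(\varepsilon^{k+1})$. The terms that involve $m$ are
$O(\varepsilon^2m)$. The claim follows.

(ii) The density $y\mapsto\E w(y-\varepsilon U)$ is smooth in $(y,\varepsilon)$ and tends
uniformly to $w$ as $\varepsilon\to0$. Its maximizers therefore tend to $0$, and they solve
$\E w'(m-\varepsilon U)=0$. As $w''(0)\ne0$, the implicit function theorem gives uniqueness
and smoothness. The Taylor series solves (\ref{formal}).\fin

\noindent{\bf Proof of Theorem 2.} If $Z$ is symmetric, the interval $\Theta_\varphi(Z)$ is
symmetric about $\varphi(\E Z)$ and so contains it.

Conversely, let $\theta$ be a linear selection of modes. Lemma 2 uses $\wt Z$ only through
the linear map $\varphi\mapsto\varphi(\wt Z)$, so we may apply it with the constant
$\theta(\varphi)$ in place of $\varphi(\wt Z)$. Choose $\varphi_n$ with
$(\varphi_n^\circ(Z))$ orthonormal. Then $\tau=1$ and $\wt\tau=0$, so $(G,0)$ is
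admissible. Hence $\varepsilon\theta(\varphi)$ is a mode of $\varepsilon\varphi(Z)+G$ for
every $\varepsilon$. By Lemma 3 and (\ref{gauss}), $\theta(\varphi)=\E\varphi(Z)$ and all
odd central moments of $\varphi(Z)$ vanish. By {\bf A2}, $\varphi^\circ(Z)$ is symmetric.
Since $\C$ is dense, $Z$ is symmetric.\fin

The next lemma is the only place where non-Gaussianity is used.

\begin{lemma}
Let $S$ be symmetric and non-Gaussian, with variance one and an exponential moment. For
$q\ge1$ and $b\in\R^q$, let $w_b$ be the density of $G+\sum_{i\le q}b_iS_i$. If a
polynomial $P$ satisfies
$$P\big(w_b^{(2)}(0),w_b^{(4)}(0),\dots,w_b^{(2L)}(0)\big)=0\quad\mbox{for all $q$ and $b$},$$
then $P=0$.
\end{lemma}

\noindent{\it Proof of Lemma 4.} Let $\kappa_j$ be the cumulants of $S$, and let
$J=\{j:\kappa_j\ne0\}$. The elements of $J$ are even, and $J$ is infinite by Lemma 1(iv).
The $j$th cumulant of $\sum b_iS_i$ is $\kappa_jp_j$, where $p_j=\sum_ib_i^j$. The function
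$b\mapsto w_b^{(2r)}(0)=\E\gamma^{(2r)}(\sum b_iS_i)$ is smooth. Expressing moments through
cumulants, we find that its Taylor series at $b=0$ is
\begin{equation}\label{Ar}
A_r=\gamma^{(2r)}(0)+\sum_{j\in J}\frac{\kappa_j}{j!}\,\gamma^{(2r+j)}(0)\,p_j
+\big(\mbox{terms of degree at least two in the }p_j\big),
\end{equation}
with coefficients that do not depend on $q$.

Give $p_j$ the weight $j$. The part of weight $l$ of $P(A_1,\dots,A_L)$ is a polynomial in
the $p_j$ with $j\le l$, and it vanishes when the $p_j$ are the power sums of $b$. For
$q\ge l$ these power sums are algebraically independent. Thus $P(A_1,\dots,A_L)=0$ as a
formal series in independent variables $(p_j)_{j\in J}$.

Suppose that $P\ne0$. Expand $P$ around $(\gamma^{(2r)}(0))_{1\le r\le L}$, and let $P_0$
be its nonzero homogeneous part of lowest degree. Taking the terms of that degree in the
$p_j$, we see from (\ref{Ar}) that $P_0$ vanishes on the span of the vectors
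$$\big(\gamma^{(2r+j)}(0)\big)_{1\le r\le L},\qquad j\in J .$$
These vectors span $\R^L$. Indeed, by (\ref{gauss}), $\gamma^{(2r+j)}(0)/\gamma^{(j)}(0)$
is a polynomial in $j$ of degree exactly $r$, so no nontrivial combination of these $L$
polynomials vanishes on the infinite set $J$. Hence $P_0=0$, a contradiction.\fin

We can now prove the one-dimensional statement behind Theorem 1. The two noises are not
assumed to have the same shape or the same scale.

\begin{lemma}
Let $U,\wt U,S,\wt S$ have exponential moments, and let $\lambda>0$. Suppose that $U$ is
not symmetric, that $S$ and $\wt S$ have variance one and nonnegative characteristic
functions, and that $S$ is not Gaussian. Suppose also that, for all $\varepsilon$, $q$ and
$b\in\R^q$, the densities of
$$\varepsilon U+G+\sum_{i\le q}b_iS_i\qquad\mbox{and}\qquad
\varepsilon\wt U+\lambda\Big(G+\sum_{i\le q}b_i\wt S_i\Big)$$
have a common maximizer. Then $U$ and $\wt U$ have the same law.
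\end{lemma}

\noindent{\it Proof of Lemma 5.} Define $w_b$ as in Lemma 4, and $\wt w_b$ likewise from
$\wt S$. By Lemma 3,
$m_U(\varepsilon;w_b')=\lambda\,m_{\wt U/\lambda}(\varepsilon;\wt w_b')$. The terms of
order one give $\E U=\E\wt U$, so we may take both means to be zero. With
$V=\wt U/\lambda$, we have
\begin{equation}\label{id}
m_U(\varepsilon;w_b')=\lambda\,m_V(\varepsilon;\wt w_b')\quad\mbox{for all $q$ and $b$}.
\end{equation}
Put $\mu_r=\E U^r$ and $\nu_r=\E V^r$. Let $k\ge3$ be the first odd index with
$\mu_k\ne0$. Take $b=0$ in (\ref{id}). By (\ref{lead}) and (\ref{gauss}), $k$ is also the
first odd index with $\nu_k\ne0$, and $\mu_k=\lambda\nu_k$.
\vspace{2mm}

\noindent\emph{The noises have the same shape.} For $q=1$, the coefficient of
$\varepsilon^k$ in (\ref{id}) gives
$$\E\gamma^{(k+1)}(bS)\;\E\gamma''(b\wt S)=\E\gamma^{(k+1)}(b\wt S)\;\E\gamma''(bS),
\qquad b\in\R .$$
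Suppose that the moments of $S$ and $\wt S$ first differ at order $j$, which must be even.
Comparing the Taylor coefficients of $b^j$, we get
$$\gamma^{(k+1+j)}(0)\,\gamma''(0)=\gamma^{(k+1)}(0)\,\gamma^{(2+j)}(0).$$
This is impossible: by (\ref{gauss}), $|\gamma^{(r+j)}(0)/\gamma^{(r)}(0)|$ is strictly
increasing in the even integer $r$, and $k+1>2$. So $S$ and $\wt S$ have the same moments,
hence the same law, and $\wt w_b=w_b$.
\vspace{2mm}

\noindent\emph{The noise can be replaced by a polynomial.} Each coefficient of
$m_U(\varepsilon;\psi)-\lambda m_V(\varepsilon;\psi)$, multiplied by a power of $\psi'(0)$,
is a polynomial in finitely many of $\psi'(0),\psi^{(3)}(0),\dots$ It vanishes whenever
$\psi=w_b'$, so it is zero by Lemma 4. Therefore
\begin{equation}\label{all}
m_U(\varepsilon;\psi)=\lambda\,m_V(\varepsilon;\psi)\quad
\mbox{for every odd polynomial $\psi$ with $\psi'(0)\ne0$.}
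\end{equation}

\noindent\emph{The moments and the scale.} Fix an odd $r\ge3$, and take
$\psi(y)=y+\alpha y^k+\beta y^r$. Then
$m_U(\varepsilon;\psi)=\varepsilon\rho_U(\alpha\varepsilon^{k-1},\beta\varepsilon^{r-1})$,
where $\rho_U(\alpha,\beta)$ is the analytic solution near the origin of
\begin{equation}\label{rho}
\rho=\alpha\,\E(U-\rho)^k+\beta\,\E(U-\rho)^r .
\end{equation}
Since (\ref{all}) holds for all real $\alpha$ and $\beta$, we have $\rho_U=\lambda\rho_V$.
Up to terms of degree three,
$$\rho_U=(\alpha\mu_k+\beta\mu_r)-(\alpha k\mu_{k-1}+\beta r\mu_{r-1})(\alpha\mu_k+\beta\mu_r).$$
The linear terms give $\mu_r=\lambda\nu_r$. In the quadratic terms we may then cancel the
nonzero linear form $\alpha\mu_k+\beta\mu_r$, which gives $\mu_{r-1}=\nu_{r-1}$.

Finally take $\beta=0$ and $y=\rho_V(\alpha,0)$. For small $\alpha\ne0$, (\ref{rho}) gives
$$\E(U-\lambda y)^k=\lambda y/\alpha=\lambda\,\E(V-y)^k .$$
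As $\nu_k\ne0$, the variable $y$ takes infinitely many values, so the two outer polynomials
in $y$ are identical. Their leading coefficients give $\lambda^k=\lambda$, that is,
$\lambda=1$. Hence $U$ and $\wt U$ have the same moments, and so the same law.\fin

\noindent{\bf Proof of Theorem 1.} Since $Z$ is not asymptotically Gaussian, it is
infinite-dimensional.
\vspace{2mm}

\noindent\emph{Step 1: neither $(0,G)$ nor $(G,0)$ is admissible.} If $(0,G)$ is
admissible, so is $(0,G/\varepsilon)$. Then $\varphi(Z)$ has a mode in common with
$\varphi(\wt Z)+G/\varepsilon$. By Lemma 3, the latter mode is unique for small
$\varepsilon$ and tends to $\E\varphi(\wt Z)$. Thus
$\E\varphi(\wt Z)\in\Theta_\varphi(Z)$ for all $\varphi$. If $(G,0)$ is admissible, the
same argument gives $\E\varphi(Z)\in\Theta_\varphi(\wt Z)=\Theta_\varphi(Z)$. In both cases
Theorem 2 shows that $Z$ is symmetric, contrary to assumption.
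\vspace{2mm}

\noindent\emph{Step 2: there are a constant $B$ and a subspace $\C_0\subset\C$ of finite
codimension on which $\wt\sigma\le B\sigma$.} Suppose not. Given
$\varphi_1,\dots,\varphi_{n-1}$, the functionals uncorrelated with them under $\wt Z$ form
a subspace of finite codimension. It contains some $\varphi_n$ with
$\wt\sigma(\varphi_n)=1$ and $\sigma(\varphi_n)<1/n$. For this sequence, Lemma 2 has
$\tau=0$ and $\wt\tau=1$, which contradicts Step 1.
\vspace{2mm}

\noindent\emph{Step 3: a non-Gaussian admissible pair.} By assumption and {\bf A2}, there
are weakly null unit vectors $\xi_n\in L(Z)$ that converge in law to a non-Gaussian $T$ of
variance one. The closure of $\{\varphi^\circ(Z):\varphi\in\C_0\}$ has finite codimension
in $L(Z)$, so its distance to $\xi_n$ tends to zero. Choose $\varphi_n\in\C_0$ with
$\|\varphi_n^\circ(Z)-\xi_n\|_2\to0$.

By Step 2, Lemma 2 applies to $(\varphi_n)$, with $\eta=0$, this limit $T$, and $\tau=1$.
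By Step 1, $\lambda=\wt\tau$ is positive. Put
$$S=\frac{T_1-T_2}{\sqrt2},\qquad \wt S=\frac{\wt T_1-\wt T_2}{\lambda\sqrt2}.$$
Both have variance one and nonnegative characteristic functions, and $S$ is not Gaussian by
Lemma 1(iv). By Lemma 2, all the pairs
$\big(G+\sum b_iS_i,\ \lambda(G+\sum b_i\wt S_i)\big)$ are admissible.
\vspace{2mm}

\noindent\emph{Step 4: conclusion.} By Lemma 5, $\varphi(Z)$ and $\varphi(\wt Z)$ have the
same law whenever $\varphi(Z)$ is not symmetric. Since $Z$ is not symmetric, some
$\varphi_0(Z)$ has a nonzero central moment of odd order $k$. For any $\varphi\in\C$, the
$k$th central moment of $(\varphi+\delta\varphi_0)(Z)$ is a nonzero polynomial in $\delta$,
so it is nonzero for all small $\delta\ne0$. Letting $\delta\to0$, we see that $\varphi(Z)$
and $\varphi(\wt Z)$ have the same law for every $\varphi\in\C$. The characteristic
functionals of $Z$ and $\wt Z$ thus agree on a dense set, hence everywhere.\fin

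\noindent{\bf Proof of Theorem 3.} By Lemma 1(ii), equality of the heights gives
$\wt\sigma\le\sqrt{12}\,\sigma$. Apply Lemma 2 with $(\varphi_n^\circ(Z))$ orthonormal. We
obtain an admissible pair $(G,\lambda G)$ with $\lambda\ge0$.

Every pair in $\K$ is a weak limit of pairs of log-concave laws with equal heights. Apply
this to $(G,\lambda G)\in\K$. By Lemma 1(ii), the first heights converge to $\gamma(0)$.
The second heights converge to $\gamma(0)/\lambda$ if $\lambda>0$, and to infinity if
$\lambda=0$. Hence $\lambda=1$.

Put $U=\varphi(Z)$ and $\wt U=\varphi(\wt Z)$. In the same way, $\varepsilon U+G$ and
$\varepsilon\wt U+G$ have equal heights. They also have a common mode $m=m(\varepsilon)$,
which tends to $0$ with $\varepsilon$. Therefore
$$\E\gamma^{(i)}(m-\varepsilon U)=\E\gamma^{(i)}(m-\varepsilon\wt U),\qquad i=0,1 .$$
Suppose that the moments of $U$ and $\wt U$ first differ at order $j$. Taylor's formula
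around $m$ gives
$$(\E U^j-\E\wt U^j)\,\gamma^{(i+j)}(m)=O(\varepsilon),\qquad i=0,1 .$$
So $\gamma^{(j)}(0)=\gamma^{(j+1)}(0)=0$. One of $j$ and $j+1$ is even, which contradicts
(\ref{gauss}). Hence $\varphi(Z)$ and $\varphi(\wt Z)$ have the same law for all
$\varphi\in\C$, and so do $Z$ and $\wt Z$.\fin

\noindent{\bf Proof of Corollary 1.} By Lemma 1(i) and the uniqueness of modes,
$\Theta_\varphi(Q)$ is continuous in $Q\in\mathcal P$ and in $\varphi$. In particular
$\widehat Q_n$ exists. Almost surely, $D_n$ converges uniformly on $\mathcal P$ to the
continuous function
$$D(Q)=\sum_{j\ge1}2^{-j}\min\big(1,\,|\Theta_{\varphi_j}(Q_x)-\Theta_{\varphi_j}(Q)|\big).$$
Every limit point $Q$ of $(\widehat Q_n)$ therefore satisfies $D(Q)\le D(Q_x)=0$. By
density of $(\varphi_j)$, the laws $Q$ and $Q_x$ have the same modes on all of $\C$.
Proposition 1 and Theorem 1 give $Q=Q_x$.\fin

\noindent{\bf Proof of Proposition 2.} Let $f_p$ be the density of $U_p$. Up to positive
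constants, it equals $\int_y^\infty s^pe^{s-s^2/2}ds$ for $y\ge0$ and
$\int_{-\infty}^y|s|^pe^{s-s^2/2}ds$ for $y\le0$. These are tail integrals of log-concave
functions, so $f_p$ is log-concave on each half-line. It is positive and continuously
differentiable, hence log-concave on $\R$, and its only mode is $0$. Since $|f_p'(y)|$ is
of order $|y|^p$ near $0$, the densities are distinct.

For $t>0$, the derivative at $m$ of the density of $U_p+\sqrt t\,G$ is a nonzero multiple
of
$$\int v_p(y)\exp\Big\{\Big(1+\frac mt\Big)y-\Big(1+\frac1t\Big)\frac{y^2}2\Big\}\,dy .$$
Substitute $y=s/\sqrt{1+1/t}$. As $v_p$ is positively homogeneous, the choice of $A_p$
makes the integral vanish when $1+m/t=\sqrt{1+1/t}$. The density is log-concave and
analytic, so its unique mode is
$$m(t)=\sqrt{t^2+t}-t,$$
whatever the value of $p$. Each $\varphi(Z_p)$ has the law of $aU_p+bG$, with $a$ and $b$
independent of $p$. Its mode is $a\,m(b^2/a^2)$ if $a\ne0$, and $0$ otherwise. Finally
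$m(t)$ is not constant, so $U_p$ is not symmetric.\fin

\noindent{\bf Proof of Theorem 4.} (i) After an affine change of variables, $z_0=0$ and $Z$
has covariance $I_d$. Lemma 1(i) gives $|\E Z|\le\sqrt3$, so we may assume that $d\ge7$.

For a unit vector $u$, let $g_u$ be the density of $\langle u,Z\rangle$. It is at most $1$
by Lemma 1(ii). It is also continuous for almost every $u$. Indeed, the density $f$ of $Z$
is square integrable, so $\int_0^\infty|\hat f(ru)|^2r^{d-1}dr<\infty$ for almost every
$u$, and then $\hat g_u$ is integrable by the Cauchy--Schwarz inequality.

Let $du$ be the uniform probability on the sphere. For $y\ne0$, the quantity
$(2\delta)^{-1}\int\mathbf 1\{|\langle u,y\rangle|\le\delta\}\,du$ increases to $c_d/|y|$
as $\delta\downarrow0$, where $c_d>0$. Taking $y=Z-z$ and expectations, we obtain
$$c_d\,\E|Z-z|^{-1}=\int g_u(\langle u,z\rangle)\,du .$$
For almost every $u$, the integrand is maximal at $z=0$. The left side is continuously
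differentiable in $z$, because $f$ is bounded. Hence, with $R=|Z|$,
\begin{equation}\label{riesz}
\E\big[R^{-3}Z\big]=0 .
\end{equation}

By Lemma 1(iii) and $|\E Z|\le\sqrt3$, we have $\E(R-\sqrt d)^2\le C$. The bound on the
density gives $\PP(R\le s\sqrt d)\le(C_1s)^d$ for all $s>0$, with an absolute $C_1\ge1$.
Put $s_0=1/(2C_1)$. Summing over dyadic shells,
$$\E\big[(\sqrt d/R)^6;\ R\le s_0\sqrt d\big]\le\sum_{i\ge1}(2^i/s_0)^6\,2^{-id}\le C2^{-d}.$$
The map $s\mapsto s^{-3}$ is Lipschitz on $[s_0,\infty)$, so altogether
$\|1-(\sqrt d/R)^3\|_2\le C/\sqrt d$. By (\ref{riesz}) and
$\|\langle u,Z\rangle\|_2\le2$,
$$|\E\langle u,Z\rangle|=\big|\E\big[\langle u,Z\rangle\big(1-(\sqrt d/R)^3\big)\big]\big|
\le2C/\sqrt d .$$

(ii) Let $\gamma_d$ be the standard normal density on $\R^d$, and now let $R$ be the norm
of a standard normal vector. Fix a smooth nonzero function $\chi\ge0$ supported in
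$[-1/2,1/2]$. Put
$$h(r)=(r-a)\,\chi(r-\sqrt d),\qquad q(z)=\sin\big(\sqrt d\,z_1/|z|\big),$$
where $a\in[\sqrt d-1/2,\sqrt d+1/2]$ is chosen so that $\E[R^{-2}h(R)]=0$. Define
$$f_\varepsilon(z)=\gamma_d(z)\big(1+\varepsilon\,q(z)h(|z|)\big).$$
The function $q(z)h(|z|)$ is odd and is supported where $|z|\ge\sqrt d/2$. It is bounded
uniformly in $d$, and so are its gradient and the operator norm of its Hessian. Hence there
is an absolute $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,
$f_\varepsilon$ is a probability density with
$-\nabla^2\log f_\varepsilon\ge I_d/2$. Its one-dimensional marginals are then strictly
log-concave.

Let $Z$ have density $f_\varepsilon$, and define $g_u$ as before. By oddness,
$g_u(0)=\gamma(0)$. Radial functions have zero derivative in the direction $u$ on
$u^\perp$, so
$$g_u'(0)=\varepsilon\int_{u^\perp}\gamma_d(z)\,h(|z|)\,\partial_uq(z)\,dz .$$
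The function $\partial_uq$ is homogeneous of degree $-1$. In polar coordinates the integral
therefore contains the factor $\int_0^\infty e^{-r^2/2}h(r)r^{d-3}dr$, which is zero by the
choice of $a$. So the modes and heights are those of $\mathcal N(0,I_d)$. A centre of
symmetry would have to be $0$, and $f_\varepsilon$ is not even, so $Z$ is asymmetric.

It remains to bound the mean. Take $\varepsilon=\varepsilon_0$ and $\varphi(z)=z_1$. Then
$\sigma(\varphi)\le1$ by oddness, and
$$\E\varphi(Z)=\varepsilon_0\,\E[Rh(R)]\int u_1\sin(\sqrt d\,u_1)\,du .$$
The last integral is asymptotic to $d^{-1/2}\,\E[G\sin G]=(ed)^{-1/2}$. Moreover,
$$\E[Rh(R)]=\E\big[(R^3-a^3)R^{-2}h(R)\big]\ge\E\big[(R-a)^2\chi(R-\sqrt d)\big].$$
This stays bounded away from zero, since $R-\sqrt d$ converges in law to
$\mathcal N(0,1/2)$.\fin

\vspace{4mm}
\centerline{\large REFERENCES}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
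\item Aldous, D. J. (1977). Limit theorems for subsequences of arbitrarily-dependent
sequences of random variables. {\it Z. Wahrsch. Verw. Gebiete} {\bf 40}.
\item Allen, B. and Kon, M. (2018). The Marr conjecture and uniqueness of wavelet
transforms. {\it Ann. Math. Sci. Appl.} {\bf 3}.
\item Borell, C. (1974). Convex measures on locally convex spaces. {\it Ark. Mat.} {\bf 12}.
\item Chaouch, M., La\"ib, N. and Louani, D. (2014). Rate of uniform consistency for a class
of mode regression on functional stationary ergodic data. Application to electricity
consumption. arXiv:1407.1991.
\item Cram\'er, H. and Wold, H. (1936). Some theorems on distribution functions.
{\it J. London Math. Soc.} {\bf 11}.
\item Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the
Cram\'er--Wold theorem. {\it J. Theoret. Probab.} {\bf 20}.
\item Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum
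likelihood estimator of a multidimensional density. {\it Electron. J. Stat.} {\bf 4}.
\item Delaigle, A. and Hall, P. (2010). Defining probability density for a distribution of
random functions. {\it Ann. Statist.} {\bf 38}.
\item Dharmadhikari, S. and Joag-Dev, K. (1988). {\it Unimodality, Convexity, and
Applications}. Academic Press.
\item Ferraty, F. and Vieu, P. (2006). {\it Nonparametric Functional Data Analysis}. Springer.
\item Fradelizi, M. (1999). Hyperplane sections of convex bodies in isotropic position.
{\it Beitr\"age Algebra Geom.} {\bf 40}.
\item Gardner, R. J., Ryabogin, D., Yaskin, V. and Zvavitch, A. (2012). A problem of Klee on
inner section functions of convex bodies. {\it J. Differential Geom.} {\bf 91}.
\item Gasser, T., Hall, P. and Presnell, B. (1998). Nonparametric estimation of the mode of a
distribution of random curves. {\it J. Roy. Statist. Soc. B} {\bf 60}.
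\item Haldane, J. B. S. (1942). The mode and median of a nearly normal distribution with
given cumulants. {\it Biometrika} {\bf 32}.
\item Johnson, N. L. and Rogers, C. A. (1951). The moment problem for unimodal
distributions. {\it Ann. Math. Statist.} {\bf 22}.
\item Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). {\it Characterization Problems in
Mathematical Statistics}. Wiley.
\item Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets.
{\it Ars Inveniendi Analytica}, Paper 4.
\item Klartag, B. and Lehec, J. (2025a). Affirmative resolution of Bourgain's slicing
problem using Guan's bound. {\it Geom. Funct. Anal.} {\bf 35}.
\item Klartag, B. and Lehec, J. (2025b). Thin-shell bounds via parallel coupling.
arXiv:2507.15495.
\item La\"ib, N. and Louani, D. (2010). Nonparametric kernel regression estimation for
functional stationary ergodic data: asymptotic properties. {\it J. Multivariate Anal.}
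{\bf 101}.
\item Lie, H. C. and Sullivan, T. J. (2018). Equivalence of weak and strong modes of
measures on topological vector spaces. arXiv:1708.02516.
\item Makai, E., Martini, H. and \'Odor, T. (2000). Maximal sections and centrally symmetric
bodies. {\it Mathematika} {\bf 47}.
\item Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of
class $L$. {\it Ann. Probab.} {\bf 6}.
\item Yuille, A. L. and Poggio, T. (1985). Fingerprints theorems for zero crossings.
{\it J. Opt. Soc. Amer. A} {\bf 2}.
\end{list}}

\end{document}
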